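\documentclass[12pt]{iopart}

\newcommand{\reals}{{\rm I\!R}}
\newcommand{\bU}{\mbox{\boldmath $U$}}
\newcommand{\bV}{\mbox{\boldmath $V$}}
\newcommand{\bW}{\mbox{\boldmath $W$}}
\newcommand{\calD}{{\cal D}}
\newcommand{\calJ}{{\cal J}}
\newcommand{\dt}{\,\mbox{d}t}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[Seven Phases from a Triangle]{A Short Derivation of the Seven Phases of
Bose--Einstein Condensation in the Large Deviations Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Merhav and Kafri found seven phases in the large deviations rate function of two
linear inequality constraints on independent geometric random variables. We give a
short, self--contained proof in their setting: the parameters have a limiting
density, the weights are non--negative continuous functions of the parameters, and
the site with the largest parameter is the first to become critical. Summing over
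this one site replaces the constraints by the support function of a triangle.
Jensen's inequality then gives the rate function in all phases at once. When the
critical integrals are finite and the weights are linearly independent, the seven
phases correspond to the three vertices, the three sides and the interior of the
triangle. We also discuss the size of the condensate, more general constraints,
and an application to queues.
\end{abstract}

\maketitle

\section{Introduction}

Independent geometric random variables describe the levels of an ideal Bose gas,
the queues of an open Jackson network, and the sojourn times of a left--to--right
Markov chain. Their typical behavior is simple. Their rare events are not, since
the cheapest way to create a large excess of particles may be to put a finite
fraction of them in one place. Merhav and Kafri \cite{MK} studied this effect as a
form of Bose--Einstein condensation. Their main result concerns the probability
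that two weighted sums of the variables both exceed given thresholds. They computed
its exponential rate and found seven phases, three of them condensed.

Their derivation optimizes a Chernoff bound and then examines the phases in turn,
prescribing how the fugacities should approach their critical values when there is
a condensate. The tightness of the bound is argued by analogy with a change of
ensembles. This step needs a proof. In the condensed phases, the rate function is
affine along half--lines, and the G\"artner--Ellis theorem \cite{DZ} does not supply
the matching lower bound. The same obstacle appears in a related problem for the
ideal Bose gas \cite{LLS}, where only an upper bound is obtained beyond the critical
density. Rigorous ways around it are known in neighboring models. They go through
large deviations principles for occupation measures \cite{BDLP}, or, for weighted
sums of identically distributed variables, through exponential approximations and
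separate principles for the bulk and the outliers \cite{BGR,Najim,MNP}.

In this paper, we prove the result of \cite{MK}, under its assumptions (made
precise as (A1)--(A3) below), in three short steps. First, we sum exactly over the
site with the largest parameter. This turns the constraints into a Lipschitz penalty,
the support function of a triangle. Second, we evaluate the average of the resulting
weight by Jensen's inequality, using the best fugacities in a slightly smaller
triangle. Third, we read the phases off the faces of the triangle. No large
deviations theorem is invoked, no fugacity depends on the size of the system, and
the probabilistic argument is the same in all phases.

Several ingredients are familiar. The ground state has long been treated as a
reservoir for the other levels \cite{Navez,CD}. Lower bounds that charge the excess
of a single sum to one geometric variable appear in \cite{Janson,DL}, which are the
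closest precedents that we know for the first step. Jensen's inequality under a
tilted law is the Gibbs variational bound (see, e.g., \cite{DE}), and the error
term that it leaves here is the optimality gap of Frank and Wolfe \cite{FW}. What
we add is the reduction to the triangle, and the observation that shrinking the
triangle controls this gap without any analysis at the critical fugacities.

Section 2 sets up the model and describes the idea. Section 3 contains the
probabilistic argument and applies it to one constraint. Section 4 treats two
constraints and derives the phase diagram, which is summarized in Theorem \ref{main}.
Section 5 gives two applications. The Appendix proves some complements, on which the
theorem does not depend.

\section{Informal Illustration of the Argument}

Let $n_0,n_1,\ldots$ be independent occupation numbers with
$$\Pr\{n_i\ge k\}=p_i^k,\qquad k=0,1,2,\ldots,$$
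where $0<p_i\le p_0\equiv p_m<1$. Given weight functions $u$ and $v$, the event of
interest is
$$X=\left\{\sum_{i=0}^{M-1}u(p_i)n_i\ge MU,~~\sum_{i=0}^{M-1}v(p_i)n_i\ge MV\right\}.$$
We wish to show that $J(U,V)=-\lim_{M\to\infty}M^{-1}\ln\Pr\{X\}$ exists, and to
compute it. Throughout, $t$ ranges over the closure $I$ of the set $\{p_i\}$ in
$(0,1)$. We make two assumptions.
\begin{itemize}
\item[(A1)] There is a probability density $g$ such that
$M^{-1}\sum_{i<M}\varphi(p_i)\to\int\varphi g\dt$ for every bounded continuous
function $\varphi$ on $I$.
\item[(A2)] Each weight is continuous, non--negative and not identically zero, and
its ratio to $\ln(1/t)$ is largest at $t=p_m$.
\end{itemize}
In terms of the critical fugacities
$$Z_1=p_m^{-1/u(p_m)},\qquad Z_2=p_m^{-1/v(p_m)},$$
the last condition reads $tZ_1^{u(t)}\le1$ and $tZ_2^{v(t)}\le1$. It holds, in
particular, for non--decreasing weights. In \cite{MK}, the maximum of
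$tz_1^{u(t)}z_2^{v(t)}$ is assumed to lie at $p_m$ all along the critical curve of
fugacities, and (A2) asks this at the two ends of the curve. The continuity of the
weights and the sense of the convergence in (A1) are left implicit there. They are
what allows sums to be replaced by integrals.

The idea is to reveal site $0$ last. Whatever the other sites have done, site $0$
can make up the shortfall, at the price of a factor $p_m$ per particle. The number of
particles that it must supply is the largest of three numbers: zero, the number
demanded by the first constraint, and the number demanded by the second. Each of
these is linear in the shortfall, and a maximum of three linear functions is a maximum
over a triangle. This turns out to be the triangle of allowed log--fugacities,
shown in Fig.\ \ref{tri}. The rate function is the maximum of a concave function
over it, and the phase is the face on which the maximum falls.

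\begin{figure}[ht]
\begin{center}
\begin{picture}(140,120)
\put(20,15){\line(1,0){90}}
\put(20,15){\line(0,1){90}}
\put(20,105){\line(1,-1){90}}
\put(20,15){\circle*{4}}
\put(110,15){\circle*{4}}
\put(20,105){\circle*{4}}
\put(8,3){0}\put(46,41){1}\put(70,64){2}\put(62,1){3}
\put(115,3){4}\put(8,57){5}\put(8,107){6}
\end{picture}
\end{center}
\caption{The triangle with vertices $(0,0)$, $(\ln Z_1,0)$ and $(0,\ln Z_2)$. Each
face carries the number of its phase in \cite{MK}.}
\label{tri}
\end{figure}

\section{A Single Constraint}

We use a notation that will serve for any number $d$ of constraints. Let
$w(t)\in\reals^d$ be the vector of weights and $x\in\reals^d$ the vector of
thresholds, so that for now, $w=u$ and $x=U$. Angular brackets denote expectation,
and $|\cdot|$ is the $\ell_1$ norm. The shortfall left by the sites $i\ge1$ is
$$R=Mx-\sum_{i=1}^{M-1}w(p_i)n_i.$$
A single constraint is met exactly when $n_0\ge D=\max\{0,R/u(p_m)\}$. Given the
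other sites, this has probability $p_m^{\lceil D\rceil}$. Now, $D\ln(1/p_m)=h(R)$,
where
$$h(r)=\max_{y\in T}\,y\cdot r$$
is the support function of the interval $T=[0,\ln Z_1]$. Writing $X$ for this event
too, we have
\begin{equation}
\label{soft}
p_m\,e^{-h(R)}\le\Pr\{X\,|\,n_1,\ldots,n_{M-1}\}\le e^{-h(R)}.
\end{equation}
It remains to find the exponential rate of $\langle e^{-h(R)}\rangle$.

For a vector $\lambda$ of log--fugacities, define the tilted parameter and the
corresponding mean occupation by
$$q_\lambda(t)=te^{\lambda\cdot w(t)},\qquad
\rho_\lambda(t)=\frac{q_\lambda(t)}{1-q_\lambda(t)},$$
and let
$$\calJ(\lambda)=\lambda\cdot x-\int g(t)\ln\frac{1-t}{1-q_\lambda(t)}\dt,\qquad
\bW(\lambda)=\int w\rho_\lambda g\dt.$$
The function $\xi\mapsto\ln(1-te^\xi)$ is strictly concave. Hence, on the set of
those $\lambda$ for which $q_\lambda\le1$ on $I$, the function $\calJ$ is concave,
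with values in $[-\infty,\infty)$. Also, $\calJ(0)=0$.

\begin{lemma}
\label{key}
Assume (A1). Let $w:I\to\reals^d$ be continuous, with $|w(t)|\le K\ln(1/t)$ for some
constant $K$. Let $T$ be a compact convex set containing $0$, such that
$q_\lambda\le1$ on $I$ for all $\lambda\in T$, and let $h$ be its support function.
Then
$$-\frac{1}{M}\ln\langle e^{-h(R)}\rangle\to J\equiv\sup_T\calJ.$$
\end{lemma}

\noindent{\it Proof.} Fix $0<s<1$. For $\lambda\in sT$, we have
$q_\lambda(t)\le t^{1-s}$. Hence $\ln(1-q_\lambda)$, $w\rho_\lambda$ and
$|w|^2\rho_\lambda(1+\rho_\lambda)$ are continuous functions of $t$, bounded uniformly
for $\lambda$ in a neighborhood of $sT$. In particular, $\calJ$ is differentiable
there, with gradient $x-\bW(\lambda)$.

From now on, let $\lambda$ maximize $\calJ$ over $sT$, and let $r=x-\bW(\lambda)$.
Maximality gives $(sy-\lambda)\cdot r\le0$ for all $y\in T$, that is,
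$h(r)\le\lambda\cdot r/s$. Concavity gives
$0=\calJ(0)\le\calJ(\lambda)-\lambda\cdot r$. Thus the non--negative function
$G(\xi)=h(\xi)-\lambda\cdot\xi$ satisfies
\begin{equation}
\label{gap}
G(r)\le(1/s-1)\,\lambda\cdot r\le(1/s-1)\,\calJ(\lambda).
\end{equation}

Let $\langle\cdot\rangle_\lambda$ denote expectation when the $n_i$ are independent
and geometric with parameters $q_\lambda(p_i)$. This is the original law tilted by
$e^{-\lambda\cdot R}$, so that
\begin{equation}
\label{tilt}
\langle e^{-h(R)}\rangle=\langle e^{-\lambda\cdot R}\rangle\,
\langle e^{-G(R)}\rangle_\lambda.
\end{equation}
By (A1), the first factor is
$$e^{-M\lambda\cdot x}\prod_{i=1}^{M-1}\frac{1-p_i}{1-q_\lambda(p_i)}
=e^{-M[\calJ(\lambda)+o(1)]}.$$
By Jensen's inequality, the second lies between $e^{-\langle G(R)\rangle_\lambda}$
and $1$. Under the tilted law, $n_i$ has mean $\rho_\lambda(p_i)$ and variance
$\rho_\lambda(p_i)[1+\rho_\lambda(p_i)]$, so $R/M$ has mean $r+o(1)$ and variance
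$O(1/M)$. Since $G$ is Lipschitz and positively homogeneous, it follows that
$\langle G(R)\rangle_\lambda/M\to G(r)$.

In view of (\ref{gap}), every limit point of $-M^{-1}\ln\langle e^{-h(R)}\rangle$
therefore lies between $\calJ(\lambda)$ and $\calJ(\lambda)/s$. Finally,
$\calJ(sy)\ge s\calJ(y)$ by concavity, so $sJ\le\calJ(\lambda)\le J$. Letting
$s\uparrow1$ completes the proof.

\vspace{0.2cm}

Under (A2), the lemma applies to $T=[0,\ln Z_1]$, and (\ref{soft}) gives
$J(U)=\sup_T\calJ$. The derivative $U-\bW(\lambda)$ is non--increasing. The maximum
is thus at $0$ when $U\le\bW(0)$, at $\ln Z_1$ when $U\ge U_c\equiv\bW(\ln Z_1)$,
and at the root of $\bW(\lambda)=U$ in between. These are the typical, the condensed
and the non--condensed phases, respectively. The condensed one is absent if
$U_c=\infty$.

\section{Two Constraints}

Now let $w=(u,v)$, $x=(U,V)$, $\lambda=(\lambda_1,\lambda_2)=(\ln z_1,\ln z_2)$ and
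$\bW=(\bU,\bV)$. The event $X$ occurs exactly when
$$n_0\ge D=\max\left\{0,\frac{R_1}{u(p_m)},\frac{R_2}{v(p_m)}\right\}.$$
Here, $D\ln(1/p_m)=\max\{0,R_1\ln Z_1,R_2\ln Z_2\}$. Hence (\ref{soft}) holds again,
with $T$ the triangle of Fig.\ \ref{tri}:
$$T=\{\lambda:~\lambda_1\ge0,~\lambda_2\ge0,~\lambda\cdot w(p_m)\le\ln(1/p_m)\}.$$
By (A2), $q_\lambda\le1$ at the vertices, and hence throughout $T$. Lemma \ref{key}
now gives, for every $(U,V)$,
\begin{equation}
\label{rate}
J(U,V)=\sup_{\lambda\in T}\calJ(\lambda).
\end{equation}

To obtain the phase diagram, we add the condition under which condensation is
studied in \cite{MK}.
\begin{itemize}
\item[(A3)] $\bW$ is finite at the vertices of $T$.
\end{itemize}
For each $t$, the function $\lambda\mapsto\rho_\lambda(t)$ is largest at a vertex. By
dominated convergence, $\calJ$ is then finite and continuously differentiable on the
closed triangle, with gradient $x-\bW(\lambda)$. Such a concave function is maximal
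at $\lambda$ if and only if its gradient there is a non--negative combination of the
outward normals of the sides through $\lambda$. The normals are $(-1,0)$, $(0,-1)$
and, on the {\it critical side} $q_\lambda(p_m)=1$, the vector $w(p_m)$. Thus
$\lambda$ is a maximizer if and only if
\begin{equation}
\label{kkt}
(U,V)=\bW(\lambda)-(a,b)+c\,w(p_m),\qquad a,b,c\ge0,
\end{equation}
where $a=0$ unless $\lambda_1=0$, $b=0$ unless $\lambda_2=0$, and $c=0$ unless
$\lambda$ is on the critical side.

The diagram is obtained by letting $\lambda$ run over each face in (\ref{kkt}). Put
$A=\bW(0,0)$, $B=\bW(0,\ln Z_2)$ and $C=\bW(\ln Z_1,0)$. The three open sides of $T$
are mapped by $\bW$ onto arcs $AB$, $AC$ and $BC$.

\vspace{0.2cm}
\noindent{\bf Phase 0: the origin.} This gives the quadrant below and to the left of
$A$, where the rate vanishes.

\vspace{0.2cm}
\noindent{\bf Phase 1: the interior.} Here $(U,V)=\bW(\lambda)$, which gives the
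curvilinear triangle $ABC$.

\vspace{0.2cm}
\noindent{\bf Phase 2: the open critical side.} This gives the half--strip swept by
the rays that leave the arc $BC$ in the direction $w(p_m)$, with slope
$v(p_m)/u(p_m)$. It is the phase of two--dimensional condensation.

\vspace{0.2cm}
\noindent{\bf Phase 3: the open side $\lambda_2=0$.} Here $U=\bU(\lambda)$ and
$V\le\bV(\lambda)$, which gives the points on or vertically below the arc $AC$.

\vspace{0.2cm}
\noindent{\bf Phase 4: the vertex $(\ln Z_1,0)$.} This gives the wedge at $C$ spanned
by $(0,-1)$ and $w(p_m)$, where the first constraint alone drives the condensation.

\vspace{0.2cm}
\noindent{\bf Phase 5: the open side $\lambda_1=0$.} This gives the points on or
horizontally to the left of the arc $AB$.

\vspace{0.2cm}
\noindent{\bf Phase 6: the vertex $(0,\ln Z_2)$.} This gives the wedge at $B$ spanned
by $(-1,0)$ and $w(p_m)$, where the second constraint alone drives the condensation.

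\vspace{0.2cm}

Call the weights {\it linearly independent} if no non--trivial linear combination of
them vanishes almost everywhere with respect to $g(t)\mbox{d}t$. In that case,
$\calJ$ is strictly concave and its maximizer is unique. The seven regions are then
disjoint, and $\bW$ is one--to--one on $T$.

Uniqueness also shows that $AB$ lies above $AC$, which is proved by a separate
computation in \cite{MK}. Let $\lambda=(\lambda_1,0)$ and $\lambda'=(0,\lambda_2')$
be points of $T$ with $\bU(\lambda')\ge\bU(\lambda)$. If we had
$\bV(\lambda')<\bV(\lambda)$, the thresholds $(\bU(\lambda),\bV(\lambda'))$ would
satisfy (\ref{kkt}) at both $\lambda$ and $\lambda'$, giving two distinct maximizers.

We have proved the following.

\begin{theorem}
\label{main}
Under (A1) and (A2), the rate function exists for all $(U,V)$ and is given by
(\ref{rate}). If (A3) also holds, the seven regions above cover the plane, and
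$$J(U,V)=\left\{\begin{array}{ll}
0 & \mbox{in phase 0,}\\
\calJ(\lambda)~\mbox{with}~\bW(\lambda)=(U,V) & \mbox{in phase 1,}\\
\calJ(\lambda^*) & \mbox{in phase 2,}\\
\calJ(\lambda_1,0)~\mbox{with}~\bU(\lambda_1,0)=U & \mbox{in phase 3,}\\
\calJ(\ln Z_1,0) & \mbox{in phase 4,}\\
\calJ(0,\lambda_2)~\mbox{with}~\bV(0,\lambda_2)=V & \mbox{in phase 5,}\\
\calJ(0,\ln Z_2) & \mbox{in phase 6,}
\end{array}\right.$$
where $\lambda^*$ is a point of the critical side at which
$u(p_m)[V-\bV(\lambda^*)]=v(p_m)[U-\bU(\lambda^*)]$. If, moreover, $u$ and $v$ are
linearly independent, the regions are pairwise disjoint.
\end{theorem}

We close this section with five complements. The last four are proved in the Appendix.
\begin{enumerate}
\item {\it More constraints.} For $d$ constraints, $D$ is a maximum of $d+1$ terms
and $T$ is a simplex. Nothing else changes. Under (A1)--(A3), linearly independent
weights give one phase per face, $2^{d+1}-1$ in all.

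\item {\it The condensate.} Assume (A1)--(A3), and let $\lambda$ and $c$ be as in
(\ref{kkt}). Suppose that only $p_m$ can be critical, in the sense that
\begin{equation}
\label{strict}
\mbox{for each $\tau<p_m$, there is $\delta>0$ with $q_\lambda(t)\le t^\delta$ for
$t\le\tau$.}
\end{equation}
This is automatic off the critical side. It is also automatic for non--decreasing
weights, since then $q_\lambda(t)\le t/p_m$. Conditionally on $X$, for every bounded
continuous $\varphi$,
\begin{equation}
\label{profile}
\frac{1}{M}\sum_{i=0}^{M-1}\varphi(p_i)n_i\to
\int\varphi\rho_\lambda g\dt+c\,\varphi(p_m)
\end{equation}
in probability. Thus the multiplier $c$ is the mass of the condensate at $t=p_m$.

\item {\it Its location.} Let $\bar\rho=\max_{y\in T}\rho_y$. If, in addition,
\begin{equation}
\label{ui}
\lim_{\tau\uparrow p_m}\,\limsup_{M\to\infty}\,\frac{1}{M}
\sum_{1\le i<M,~p_i>\tau}\bar\rho(p_i)=0,
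\end{equation}
then, conditionally on $X$, we have $n_0/M\to c$ and $\max_{1\le i<M}n_i/M\to0$ in
probability. A condition of this kind is used tacitly in \cite{MK}, where all the
sites but one are replaced by an integral. It cannot simply be dropped, since sites
$0$ and $1$ are exchangeable when $p_1=p_0$. This item and the previous one hold for
any $d\ge1$.

\item {\it Other weights.} Assume only (A1), and that $w$ is continuous with
$|w(t)|\le K\ln(1/t)$. Its components may have either sign. Let
$S=\sum_{i<M}w(p_i)n_i$ and $\calD=\{\lambda:~q_\lambda\le1~\mbox{on}~I\}$. If
$T=\calD\cap[0,\infty)^d$ is bounded, the rate of the event $S\ge Mx$ is still
$\sup_T\calJ$. This covers the example of \cite{MK} in which the critical state
jumps, namely, $u=1$ and $v=\ln(1/t)-\gamma$ on a compact interval $I$, with
$0<\gamma<\ln(1/p_m)$. There, $T$ is a quadrilateral whose two critical sides meet at
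$(\gamma,1)$. At this corner, however, $q_\lambda\equiv1$ and $\calJ=-\infty$, so the
sub--phase that \cite{MK} attaches to it (phase 2c) does not occur.

\item {\it Equality constraints.} The event $S=Mx$ may be empty, so we allow a
tolerance. Assume (A1) and let $w$ be as in (iv). The upper and lower rates of the
event $|S-Mx|\le\eta M$ both tend to $\sup_{\calD}\calJ$ as $\eta\downarrow0$. The
sides $\lambda_j=0$ are absent from this formula, and only the critical boundary
remains.
\end{enumerate}

\section{Applications}

Consider the queues in tandem of \cite{MK}, with arrival rate $\alpha$, service rates
$\mu_i>\alpha$, and $p_i=\alpha/\mu_i$. The number of customers and the estimated
delay $\sum_in_i/\mu_i$ correspond to $u=1$ and $v=t/\alpha$. These weights are
non--decreasing and linearly independent. Suppose that $p_0=p_m$, and that
$p_1,p_2,\ldots$ are drawn independently from a density $g$ on $(0,p_m)$ with
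$$\int\frac{g(t)\dt}{p_m-t}<\infty.$$
Since $\bar\rho(t)\le t/(p_m-t)$, condition (A3) holds, and the strong law of large
numbers gives (A1) and (\ref{ui}) almost surely. For almost every such network, all
seven phases are therefore present. Given $X$, the slowest server holds $cM+o(M)$
customers, and no other server holds a macroscopic number.

A second example from \cite{MK} is the overflow of a buffer in the lossless
compression of $n_0,\ldots,n_{M-1}$. The random part of the ideal code length, in
nats, corresponds to $u(t)=\ln(1/t)$, which satisfies (A2) with $T=[0,1]$. Under (A1),
the probability that it reaches $MU$ has the rate
$$J(U)=\sup_{0\le\lambda<1}\left[\lambda U-
\int g(t)\ln\frac{1-t}{1-t^{1-\lambda}}\dt\right].$$
Here $q_1\equiv1$, so $U_c=\infty$ and there is no condensed phase.

\section*{Appendix}

Here we prove items (ii)--(v) of Section 4. We write $\epsilon_i=\ln(1/p_i)$ and
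$w_i=w(p_i)$.

\vspace{0.2cm}
\noindent{\bf Item (ii).} Let $\Phi=\sum_{i<M}\varphi(p_i)n_i$. Fix
$\kappa>\varphi(p_m)/\epsilon_0$ and put $\psi=\varphi-\kappa\lambda\cdot w$. For
every small $\theta>0$, we have $\sup_tq_\lambda e^{\theta\psi}<1$. Near $p_m$, this
holds because either $q_\lambda(p_m)<1$ or $\psi(p_m)<0$. Elsewhere, it follows from
(\ref{strict}) and $|\psi|=O(\ln(1/t))$.

When $\theta\kappa<1$, the indicator of $X$ is at most
$e^{(1-\theta\kappa)\lambda\cdot(S-Mx)}$. We multiply by $e^{\theta\Phi}$, take the
expectation, and divide by $\Pr\{X\}=e^{-M[\calJ(\lambda)+o(1)]}$. This gives
$$\limsup_{M\to\infty}\frac{\ln\langle e^{\theta\Phi}\,|\,X\rangle}{\theta M}\le
\kappa\lambda\cdot x+\frac{1}{\theta}
\int g\ln\frac{1-q_\lambda}{1-q_\lambda e^{\theta\psi}}\dt.$$
The logarithm in the integrand is convex in $\theta$ and vanishes at $\theta=0$. By
monotone convergence, as $\theta\downarrow0$, the right--hand side tends to
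$$\kappa\lambda\cdot x+\int\psi\rho_\lambda g\dt
=\int\varphi\rho_\lambda g\dt+\kappa\epsilon_0c,$$
since $\lambda\cdot[x-\bW(\lambda)]=c\epsilon_0$ by (\ref{kkt}). The integrals are
finite by (A3), because $u$ is bounded away from zero near $p_m$ and $\rho_\lambda$ is
bounded elsewhere. By Markov's inequality, the conditional probability that $\Phi/M$
exceeds this value by a fixed amount is exponentially small. Letting
$\kappa\downarrow\varphi(p_m)/\epsilon_0$, and repeating the argument for $-\varphi$,
proves (\ref{profile}).

\vspace{0.2cm}
\noindent{\bf Item (iii).} Let $\pi$ be the law of $(n_1,\ldots,n_{M-1})$ reweighted
by $e^{-h(R)}$ and normalized. By (\ref{soft}), their conditional law given $X$ is at
most $\pi/p_m$. Since $h$ is subadditive, adding a particle at site $i$ multiplies
the weight of a configuration by at most
$\bar q_i=p_ie^{h(w_i)}=\max_{y\in T}q_y(p_i)$. Hence $\pi\{n_i\ge k\}\le\bar q_i^k$,
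and
$$\langle n_i\,|\,X\rangle\le\bar\rho(p_i)/p_m,\qquad 1\le i<M.$$
Apply (\ref{profile}) to a function $0\le\varphi\le1$ that equals $1$ at $p_m$ and
vanishes for $t\le\tau$. As $\tau\uparrow p_m$, the integral tends to zero, and by
(\ref{ui}), so does the limiting mean contribution of the sites $i\ge1$. Thus
$n_0/M\to c$. By (\ref{profile}), the remaining sites have the limiting profile
$\rho_\lambda g\dt$. It has no atoms, so none of them is macroscopically occupied.

\vspace{0.2cm}
\noindent{\bf Items (iv) and (v).} The upper bounds on the probabilities are Chernoff
bounds at $s\lambda$, with $0<s<1$. For (iv), we take $\lambda\in T$ and obtain
$e^{-M[\calJ(s\lambda)+o(1)]}$. For (v), we take $\lambda\in\calD$ and obtain the same
bound times $e^{\eta|\lambda|M}$. It suffices to recall that
$\calJ(s\lambda)\ge s\calJ(\lambda)$.

For the lower bounds, we let the first $k$ sites play the role of site $0$. For (iv),
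let $Q=[0,\infty)^d$ and let $F$ be the indicator of $S\ge Mx$. For (v), let
$Q=[-L,L]^d$ and $F=e^{-L|S-Mx|}$. In both cases, the polyhedra
$$T_k=\{y\in Q:~y\cdot w_i\le\epsilon_i~\mbox{for}~i<k\}$$
decrease to the compact set $T=Q\cap\calD$. They are bounded for large $k$. Otherwise,
being convex and containing $0$, they would all meet every sphere centered at $0$, and
so would $T$. By compactness, their support functions $h_k$ decrease pointwise to the
support function $h$ of $T$.

We use linear programming duality: for a non--empty bounded polyhedron
$\{y:~Hy\le f\}$, the maximum of $y\cdot\xi$ equals
$\min\{\nu\cdot f:~\nu\ge0,~H^{\top}\nu=\xi\}$. With all sums taken over $i<k$, it
gives, in the two cases respectively,
$$h_k(\xi)=\min\left\{\sum\nu_i\epsilon_i:~\nu\ge0,~\sum\nu_iw_i\ge\xi\right\},$$
$$h_k(\xi)=\min_{\nu\ge0}\left\{\sum\nu_i\epsilon_i+
L\left|\xi-\sum\nu_iw_i\right|\right\}.$$
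Let $R'=Mx-\sum_{i=k}^{M-1}w_in_i$, and let $\beta$ be the vector whose components all
equal $\sum_{i<k}|w_i|$. Given $R'$, choose an optimal $\nu$ for $\xi=R'+\beta$, and
keep only the configuration $n_i=\lfloor\nu_i\rfloor$, $i<k$. Its probability is at
least $\prod_{i<k}(1-p_i)e^{-\nu_i\epsilon_i}$, and the rounding changes each
component of $\sum\nu_iw_i$ by at most the corresponding component of $\beta$. Since
$h_k(R'+\beta)\le h_k(R')+h_k(\beta)$, we get, in both cases,
$$\langle F\rangle\ge K_k\langle e^{-h_k(R')}\rangle,$$
with $K_k>0$ independent of $M$.

Now take $s$, $\lambda$ and $r$ as in the proof of Lemma \ref{key} for the set $T$.
The identity (\ref{tilt}) and Jensen's inequality, applied to $h_k$ and $R'$, give
$$\limsup_{M\to\infty}\left[-\frac{1}{M}\ln\langle F\rangle\right]\le
\calJ(\lambda)+h_k(r)-\lambda\cdot r.$$
We let $k\to\infty$, apply (\ref{gap}), and let $s\uparrow1$. The left--hand side is
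then at most $\sup_T\calJ$, which proves (iv). For (v), we may assume that
$\sup_{\calD}\calJ$ is finite. We have
$$\Pr\{|S-Mx|\le\eta M\}\ge\langle F\rangle-e^{-L\eta M},$$
and the last term is negligible once $L\eta>\sup_{\calD}\calJ$. Since
$\sup_T\calJ\le\sup_{\calD}\calJ$, this proves (v).

\end{document}
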